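# On the Limits of Probabilistic Completeness of Probabilistic Cell Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lingelbach showed that Probabilistic Cell Decomposition (PCD) is probabilistically complete for semi-algebraic obstacles, whichever graph search and local planner it uses. We determine how far this extends in the plane, when paths are checked exactly and one collision is reported per check. Let the obstacle boundary be covered by finitely many graphs with modulus of continuity $O((\log 1/t)^{-\alpha})$. If $\alpha>1$, every implementation of PCD is probabilistically complete. If $\alpha\le1$, this is false. We construct an obstacle, the region above one continuous graph, on which PCD runs forever with positive probability although a path of clearance $1/8$ exists. The example allows any graph search, but needs axis-parallel local paths through the stored samples and a specified order of checking. For these implementations, path length and clearance give no rate of convergence, even among rectangles.

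## I. Introduction

A sampling-based path planner learns about obstacles only through a collision checker. For Probabilistic Roadmaps (PRM) and Rapidly-exploring Random Trees (RRT), proofs of probabilistic completeness consider nothing but a tunnel around one feasible path. They bound the failure probability in terms of the length and clearance of that path [3], [4]. The shape of the obstacles outside the tunnel plays no role.

Probabilistic Cell Decomposition (PCD) [1] also keeps its colliding samples, and a cell that is labelled occupied because of a distant collision can block a wide passage. Accordingly, Lingelbach's completeness proof [2] assumes semi-algebraic obstacles. He describes this as one way of asking that they be "sufficiently nice", and he leaves the graph search and the local planner unspecified. One may suspect that the assumption is an artefact of the proof.

We show that some assumption is necessary, and we find the exact threshold in the plane on a logarithmic scale of regularity.

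- For boundaries with modulus of continuity $(\log 1/t)^{-\alpha}$ and $\alpha\le1$, PCD can fail. The failure probability is positive for a query of clearance $1/8$, and can be made arbitrarily close to one for another solvable query (Proposition 1).
- For the same implementations, no bound of the PRM type holds within the semi-algebraic class (Proposition 2).
- For $\alpha>1$, every implementation is probabilistically complete (Proposition 3).

All three results assume an exact path check that reports one collision. The negative results hold for every graph search and use axis-parallel local paths through the stored samples. For $\alpha<1$ the check reports the first collision along the path, and for $\alpha=1$ it tests horizontal pieces first. These choices are admissible in [2]. They do not include the straight local paths of [1], for which the question remains open.

The closest earlier work is [2], from which we take the algorithm and several elementary observations. Other planners are known to be incomplete because of their connection or extension rules, for example the 1-nearest PRM [5] and some kinodynamic RRTs [6]. Here the cause is the roughness of a boundary far from the feasible path. The mechanism resembles accessibility percolation [7], in which one seeks a branch of a tree with monotone random labels. An infinite branch of this kind requires growing numbers of children [8]. The device of confining each generation to a prescribed band of labels appears in [9].

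Section II describes the algorithm. Section III gives the example, and Section IV proves the converse.

## II. Probabilistic Cell Decomposition

### A. Notation

The configuration space is $\mathcal C=[0,1]^2$, with points $q=(q_x,q_y)$. The obstacle $\mathcal C_{\rm obst}$ is closed, and its complement is $\mathcal C_{\rm free}$. Distances and clearances refer to the $\infty$-norm, and $d(q)$ is the distance from $q$ to $\mathcal C_{\rm obst}$. Lebesgue measure on the line is written $|\cdot|$.

Cells are closed axis-parallel rectangles. A cell is *possibly free* if all its stored samples are free, and *possibly occupied* if all are colliding. A *channel* is a sequence of possibly free cells that leads from the cell of $q_{\rm start}$ to the cell of $q_{\rm goal}$, in which consecutive cells share a boundary of positive length.

Put $\omega_\alpha(t)=(2+\ln(1/t))^{-\alpha}$ for $0<t\le1$, and $\omega_\alpha(0)=0$.

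**Definition 1 (Class $\alpha$).** An obstacle is *of class $\alpha$* if its boundary in $\mathcal C$ is covered by finitely many graphs $\{ue+g(u)v:u\in U\}$. Here $e,v$ are orthonormal vectors, $U$ is a compact interval, and for some constant $A$,
$$|g(u)-g(u')|\le A\,\omega_\alpha(|u-u'|)\qquad\text{whenever }|u-u'|\le1 .$$

Obstacles bounded by finitely many Hölder graphs, including planar semi-algebraic ones, are of class $\alpha$ for every $\alpha$.

### B. The Basic Algorithm

We study the version analysed in [2], which discards the free configurations met while checking a path. It starts with the single cell $\mathcal C$, storing $q_{\rm start}$ and $q_{\rm goal}$. One iteration has two parts.

- **⟨a⟩** While a channel exists, select one and join $q_{\rm start}$ to $q_{\rm goal}$ by local paths, each inside its cell. If the resulting path is free, return it. Otherwise the check reports one colliding configuration. Store it in the cell whose local path was hit, and split that cell.
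- **⟨b⟩** Draw and store one uniform sample in every possibly occupied cell. Split the cells whose new sample is free.

To split a cell, take a closest pair of a free and a colliding sample, and cut through their midpoint. The cut is vertical if they differ more in $x$ and horizontal if they differ more in $y$, with ties broken arbitrarily. Each sample is handed to one part that contains it. This is repeated until no part stores both kinds.

**Definition 2 (Implementation).** An *implementation* specifies the channel, the local paths and the reported collision. These choices may be randomized and may depend on the obstacle and the past, but not on future samples.

**Definition 3 (Rectilinear local paths).** A local path in a cell with a single stored sample $q$ is *rectilinear* if it consists of finitely many closed segments, called *pieces*, of the following kinds:

- segments on the horizontal or the vertical line through $q$;
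- segments on a side of the cell that is not part of the boundary of $\mathcal C$.

In our examples the start and the goal have equal height, and the path in the initial cell is the segment between them.

For instance, one may walk from the centre of the entry boundary to the foot of the perpendicular from $q$, continue to $q$, and leave in the same manner.

**Definition 4 (Two checks).** The *first-collision check* reports the first colliding configuration along the path. The *horizontal-first check* does the same on the horizontal pieces alone, and turns to the vertical pieces only if all horizontal ones are free. The collision is stored in the cell of the piece on which it was found, the earlier piece in case of a tie.

Part (a) of the following lemma is the argument of [2, Lemmas 5 and 6].

**Lemma 1.** Let $q$ be a stored free sample, and let $n(q)$ be the number of integers $s\ge0$ with $d(q)\le2^{-s}$.

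(a) At most $2n(q)$ vertical and $2n(q)$ horizontal cuts are ever made between $q$ and a colliding sample. In particular, ⟨a⟩ always ends.

(b) If such a cut separates from $q$ a part whose $x$-range contains $x$, then this part has width at least $|x-q_x|/2$.

*Proof.* Let $D$ be the distance from $q$ to the right side of its cell. A vertical cut to the right of $q$ requires $d(q)\le D$, and it replaces $D$ by some $D'\le D/2$. So there are at most $n(q)$ such cuts, and likewise for the other three sides. Every failed check causes a cut, and ⟨a⟩ adds no free samples. This proves (a).

The part removed by the cut just described has $x$-range $q_x+[D',D]$, of width at least $D/2$. Cuts on the left are symmetric. The $x$-range of a part removed by a horizontal cut contains $q_x$. This proves (b). ∎

## III. Probabilistic Incompleteness

Let $P_{\rm Succ}(N)$ be the probability of returning a path within $N$ iterations. An implementation is *probabilistically complete* on an obstacle if $P_{\rm Succ}(N)\to1$ for every solvable query.

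### A. Challenges

**The passage must stay blocked.** An occupied cell that crosses a wide passage soon receives a free sample there. The obstacle must therefore keep provoking new cells that are thin, but tall enough to reach from the obstacle across the passage.

**Height is used up.** Sampling a thin cell usually cuts it horizontally. An infinite line of descendants has to lose only a summable amount of height, so ever less likely samples are needed. The number of children must grow to compensate.

**The graph search is unknown.** It decides which cells are checked, and when. We arrange that no path gets past a cell before all the children we rely on have been created.

### B. Notation

Fix $\alpha\in(0,1]$ and $\eta\in(0,1)$. Throughout this section local paths are rectilinear. The check is the first-collision check if $\alpha<1$, and the horizontal-first check if $\alpha=1$. The start has abscissa $0$, and the goal has abscissa $x_{\rm goal}$.

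If $\alpha<1$, choose $\zeta>0$ with $1+\zeta<1/\alpha$, and a power of two $Q\ge8$ with $Q^\zeta\ge5$. If $\alpha=1$, put $Q=8$. Choose a positive integer $B$ such that
$$\eta_0:=e^{-B/(256Q)}\le\min\{\eta,1/2\}.$$
Put $A=16B$ and
$$M_k=B4^k,\qquad \ell_k=2^{-M_k},\qquad r_k=Q\ell_k,\qquad \theta_k=4^{-k},\qquad t_k=\exp\!\big(2-(16M_k)^{1/\alpha}\big).$$
Then $A\,\omega_\alpha(t_k)=\theta_k$. Fix $k_0$ so large that, for all $k\ge k_0$,
$$4\ell_k<\theta_k\le\tfrac1{16},\qquad t_k\le\ell_{k+2},\qquad \ell_k\ge8\cdot4^{M_{k-1}}r_{k+1}. \tag{1}$$
If $\alpha<1$, put $m_k=\lceil(1+\zeta)k\rceil$ and also require
$$2t_k\le\ell_{m_k},\qquad 192M_k5^{-k}\le\frac1{32Q}. \tag{2}$$
The first inequality in (2) holds for large $k$ because $\ln(1/t_k)$ has order $4^{k/\alpha}$, while $\ln(1/\ell_{m_k})$ has order $4^{(1+\zeta)k}$.

The only *interval of level $k_0$* is $I_0=[\frac12,\frac12+\ell_{k_0}]$. Each interval $[u,u+\ell_k]$ of level $k$ contains the intervals of level $k+1$
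$$[u+ir_{k+1},\ u+ir_{k+1}+\ell_{k+1}],\qquad 0\le i<\ell_k/r_{k+1}.$$
Let $K_k$ be the union of the intervals of level $k$, and let $K=\bigcap_kK_k$. All left endpoints belong to $K$, and those of level $k+1$ are multiples of $r_{k+1}$. For $a\in[0,1]$ put
$$\xi(a)=\min\{x\in K\cup\{1\}:x\ge a\}.$$

Our obstacle is the region $y\ge f(x)$, where
$$f(x)=\tfrac12+\min\big\{\tfrac14,\ A\,\omega_\alpha(\operatorname{dist}(x,K))\big\}. \tag{3}$$
It is a flat ceiling with one rough stalactite. Since $\alpha\le1$, the increasing function $\omega_\alpha$ is concave and hence subadditive. Thus $|f(x)-f(x')|\le A\,\omega_\alpha(|x-x'|)$, and the obstacle is of class $\alpha$.

The lemmas use only the following properties, which this obstacle has for every $k\ge k_0$.

- **(O)** $K\times[\frac12,1]\subseteq\mathcal C_{\rm obst}\subseteq[0,1]\times[\frac12,1]$.
- **(O$_k$)** Every colliding point $(x,y)$ with $y\le\frac12+\theta_k$ satisfies $\operatorname{dist}(x,K)\le t_k$.

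We assume (O) from now on. We call the segments $\{x\}\times[\frac12,1]$ with $x\in K$ *teeth*.

The *tested part* of a path ends at the reported collision. It is the whole path if the check succeeds, or if the horizontal-first check finds all horizontal pieces free. In every case, horizontal pieces are free before the end of the tested part. The *reach* of a check is the largest abscissa on the tested part.

### C. Outline

We define tall occupied cells called seeds and tall free cells called traps. A seed of level $k$ turns into a trap with probability of order $4^{-k}$. No check gets past this trap until $B4^k$ seeds of level $k+1$ have been cut off from it and have themselves been passed. For large $B$ this process survives with positive probability.

### D. Proof

**Proposition 1.** Let $0<\alpha\le1$ and $0<\eta<1$, and let $\mathcal C_{\rm obst}$ be the obstacle of class $\alpha$ given by (3). Use any graph search and any rectilinear local paths, with the first-collision check if $\alpha<1$ and the horizontal-first check if $\alpha=1$.

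(i) There is a query with a feasible path of length at most $3$ and clearance at least $1/8$ on which PCD runs forever with positive probability.

(ii) There is a solvable query on which PCD runs forever with probability at least $1-\eta$.

**Proposition 2.** For either check there are a query and a constant $c_0>0$ with the following property. For every $N$, some finite union of axis-parallel rectangles leaves a feasible path of length at most $3$ and clearance at least $1/8$, and yet $P_{\rm Succ}(N)\le1-c_0$ for every graph search and all rectilinear local paths.

#### *A tall cell stops every check at its first tooth*

**Definition 5 (Clear).** If $\alpha<1$, a number $a$ is *$k$-clear* when $\operatorname{dist}(a,K)>t_k$. If $\alpha=1$, every number is $k$-clear. In both cases $k$-clear implies $(k+1)$-clear.

**Lemma 2.** Let $\kappa=[a,b]\times[0,y^*]$ be a current cell with $y^*>\frac12$ and $\xi(a)<b$.

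(a) If $\kappa$ is possibly occupied, or stores a single free sample $q$ with $q_y>\frac12$, then a check has reach at most $\xi(a)$.

(b) In the second case, suppose also that (O$_k$) holds, $a$ is $k$-clear, $\xi(a)<q_x\le x_{\rm goal}$ and $q_y\le\frac12+\theta_k$. Then the check fails. If its collision $c$ is stored in $\kappa$, then $a\le c_x\le\xi(a)$ and $c_y\ge q_y$.

*Proof.* Suppose the tested part enters the region $x>\xi(a)$. It does so on a horizontal piece, through a free point $(\xi(a),y)$. By (O), $y<\frac12$. The points immediately to the right of this point lie in no cell other than $\kappa$. But an occupied cell has no local path, and horizontal pieces in a free $\kappa$ have height $q_y$ or $y^*$. This contradiction proves (a).

In (b), the tested part does not reach the goal, so the check fails. If the check is horizontal-first, it fails on a horizontal piece. The bounds on $c_x$ follow from (a). Since $c_x<q_x$, the point $c$ lies on the left side of $\kappa$, on its top side, or at height $q_y$.

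If $c_y<q_y$, then $c$ was found on a vertical piece on the left side. This is impossible for the horizontal-first check. For the first-collision check, (O$_k$) would give $\operatorname{dist}(a,K)\le t_k$, although $a$ is $k$-clear. ∎

#### *A fixed fraction of the possible abscissae is good*

For $a,x\in[0,1]$ define
$$a_0=a,\qquad a_{j+1}=\tfrac12\big(\xi(a_j)+x\big). \tag{4}$$
If the obstacle consisted of the teeth alone, these would be the successive left sides of a cell whose sample has abscissa $x$, as long as a tooth remains to the left of that sample.

**Definition 6 (Good).** The number $x$ is *$k$-good for $a$* if the following hold.

- (G1) $x$ lies in the right half of an interval of level $k+1$ that is contained in $[a,1]$.
- (G2) $\operatorname{dist}(x,K)>t_k$.
- (G3) If $\alpha<1$, then $\operatorname{dist}(a_j,K)>2t_k$ for every $j\ge1$ with $x-a_j\ge\ell_{k+2}$.

**Lemma 3.** Let $[a,b]$ lie in an interval of level $k$, and let $w=b-a\ge4r_{k+1}$. The points of $[a,b]$ that are $k$-good for $a$ have measure at least $w/(8Q)$.

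*Proof.* At least $w/r_{k+1}-2\ge w/(2r_{k+1})$ intervals of level $k+1$ lie in $[a,b]$. Their right halves have total length at least $w/(4Q)$.

By (1), all points violating (G2) belong to the periodic set $r_{k+2}\mathbb Z+[-\ell_{k+2},2\ell_{k+2}]$. Each right half consists of whole periods, so this set covers a fraction at most $3/Q\le3/8$ of it. The points satisfying (G1) and (G2) therefore have measure at least $5w/(32Q)$. This settles the case $\alpha=1$.

Now let $\alpha<1$ and $m=m_k$, and put $E=\{z\in[a,b]:\operatorname{dist}(z,K)\le2t_k\}$. At most $2w/r_{k+1}$ intervals of level $k+1$ come within $\ell_{k+1}$ of $[a,b]$. In each of them, the intervals of level $m$ have total length $\ell_{k+1}Q^{-(m-k-1)}$. Since $2t_k\le\ell_m$, tripling these intervals covers $E$. Hence
$$|E|\le6wQ^{-(m-k)}\le6w\,5^{-k}.$$

The function $\xi$ is nondecreasing. By induction in (4), for $j\ge1$ and $x'>x$,
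$$a_j(x')-a_j(x)\ge(x'-x)/2 .$$
So the set of $x$ with $a_j(x)\in E$ has measure at most $2|E|$.

Next, $x-a_{j+1}\le(x-a_j)/2$, so $x-a_j\le2^{-j}$. Thus (G3) involves only $j\le M_{k+2}=16M_k$. For the indices involved we have $a\le a_j<x\le b$, so a violation means $a_j\in E$. By (2), the points violating (G3) have measure at most $192M_k5^{-k}w\le w/(32Q)$. Subtracting this from $5w/(32Q)$ proves the lemma. ∎

#### *A trap is not passed before many seeds have been passed*

**Definition 7 (Seed).** A *seed of level $k$* is a possibly occupied cell $[a,b]\times[0,y^*]$ with a single stored sample $c$ such that

- $[a,b]$ lies in an interval of level $k$, with $b-a\ge4r_{k+1}$ and $b\le x_{\rm goal}$;
- $a$ is $k$-clear, and $c_y\ge\frac12+\theta_k$.

A later check *passes* the seed if its reach is at least $b$.

**Definition 8 (Trap).** A *trap of level $k$* is a possibly free cell $[a,b]\times[0,y^*]$ with a single stored sample $q$ such that $a$ is $k$-clear, $q_x$ is $k$-good for $a$, $q_x\le x_{\rm goal}$, and
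$$\tfrac12+\tfrac14\theta_k\le q_y\le\tfrac12+\tfrac12\theta_k, \tag{5}$$
$$\min\{y^*,\ q_y+q_x-a\}\le\tfrac12+\theta_k. \tag{6}$$
A later check *passes* the trap if its reach is at least $q_x$.

A successful check passes every trap.

**Lemma 4.** Assume (O$_k$) and put $M=M_k$. A trap of level $k$ is not passed until seeds $S_1,\dots,S_M$ of level $k+1$ have been cut off from it, one after another. The check that creates $S_{i+1}$ passes $S_i$, and a check that passes the trap passes $S_M$.

*Proof.* Let $[u,u+\ell_{k+1}]$ be the interval in (G1), and put $r=r_{k+2}$. Let $\tilde a_0=a,\tilde a_1,\dots$ be the successive left sides of the cell that stores $q$, and put $\Delta_j=q_x-\tilde a_j$. Let $a_j$ be the sequence (4) for $x=q_x$.

We show by induction that the following hold as long as $\Delta_j\ge8r$:

- the cell has the form $[\tilde a_j,b]\times[0,y^*]$, and (6) holds with $\tilde a_j$ in place of $a$;
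- $\tilde a_j$ is $k$-clear;
- if $\alpha<1$, then $\xi(\tilde a_j)=\xi(a_j)$.

They hold initially. Left endpoints belong to $K$, so $\xi(\tilde a_j)\le u$ if $\tilde a_j\le u$, and $\xi(\tilde a_j)<\tilde a_j+r$ otherwise. Consequently
$$\frac{q_x-\xi(\tilde a_j)}2\ \ge\ \begin{cases}\ell_{k+1}/4&\text{if }\tilde a_j\le u,\\ \Delta_j/4&\text{if }\tilde a_j>u.\end{cases} \tag{7}$$
In particular $\xi(\tilde a_j)<q_x$. By Lemma 2 the trap is not passed at this stage, and any collision $c$ stored in the cell satisfies $\tilde a_j\le c_x\le\xi(\tilde a_j)$ and $c_y\ge q_y$.

If $c$ causes a horizontal cut, this only lowers $y^*$, which remains above $q_y$. Suppose that it causes a vertical cut. Then $\tilde a_{j+1}=(c_x+q_x)/2$, and
$$\frac{q_x-\xi(\tilde a_j)}2\le\Delta_{j+1}\le\frac{\Delta_j}2. \tag{8}$$
Condition (6) persists, which completes the induction step for $\alpha=1$.

Let $\alpha<1$. Since the cut is vertical, $c_y-q_y\le q_x-c_x\le\Delta_j$. So (6) gives $c_y\le\frac12+\theta_k$, and by (O$_k$) some point of $K$ is within $t_k$ of $c_x$. This point cannot lie to the left of $\tilde a_j$, because $\tilde a_j$ is $k$-clear. Hence
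$$\xi(a_j)-t_k\le c_x\le\xi(a_j),\qquad\text{and so}\qquad|\tilde a_{j+1}-a_{j+1}|\le t_k/2 .$$
By (7), $q_x-a_{j+1}\ge\ell_{k+2}$, so (G3) gives $\operatorname{dist}(a_{j+1},K)>2t_k$. Therefore $\tilde a_{j+1}$ is $k$-clear and $\xi(\tilde a_{j+1})=\xi(a_{j+1})$. The induction is complete.

While $\tilde a_j\le u$, we have $\Delta_j\ge\ell_{k+1}/2\ge8r$. Let $j_0\ge1$ be the first index with $\tilde a_{j_0}>u$, if there is one. By (7), (8) and (1),
$$\Delta_{j_0+i-1}\ge4^{-i}\ell_{k+1}\ge8r\qquad(1\le i\le M),$$
for as many of these indices as occur. So the trap is not passed until all the parts $S_i$ with $x$-range $[\tilde a_{j_0+i-1},\tilde a_{j_0+i}]$, $1\le i\le M$, have been cut off.

Each of these ranges lies in $[u,q_x]$, has a $k$-clear left end, and has length at least $4r$ by (8). Each $S_i$ reaches down to height $0$ and stores one collision, of height at least $q_y\ge\frac12+\theta_{k+1}$. So $S_i$ is a seed of level $k+1$.

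The collision that creates $S_{i+1}$ has abscissa at least $\tilde a_{j_0+i}$, which is the right end of $S_i$. Finally, the right end of $S_M$ is smaller than $q_x$. ∎

#### *The probability of passing a trap is small*

A seed or trap present at some moment is *passed within $N$ rounds* if it is passed by a check that follows at most $N$ further executions of ⟨b⟩. Put $\varepsilon_k=\theta_k/(64Q)$.

**Lemma 5.** Assume (O$_j$) for $k\le j\le k+N$. Conditionally on the past, a seed of level $k$ is passed within $N$ rounds with probability at most $1-\varepsilon_k$. A trap of level $k$ is passed within $N$ rounds with probability at most $\eta_0$.

*Proof.* We use induction on $N$, for all $k$ at once. A seed satisfies $\xi(a)<a+r_{k+1}<b$. By Lemma 2 it is not passed before the next execution of ⟨b⟩. By Lemma 4 a trap is not passed before then either. This proves the case $N=0$.

Let $N\ge1$ and consider a seed. Its next sample $q$ is uniform. By Lemma 3, with probability at least
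$$\frac1{8Q}\cdot\frac{\theta_k}4=2\varepsilon_k,$$
the abscissa $q_x$ is $k$-good for $a$ and (5) holds. In that case $q$ is free, by (G2) and (O$_k$). Moreover,
$$c_y-q_y\ge\theta_k/2>\ell_k\ge|c_x-q_x|,$$
so the cut is horizontal. The lower part is a trap of level $k$, where (6) follows from $q_x-a\le\ell_k$.

A check that passes the seed also passes this trap. By induction, that happens within the remaining $N-1$ rounds with probability at most $\eta_0\le\frac12$. So the seed is not passed with probability at least $\varepsilon_k$.

Now consider a trap. For $1\le i\le M_k$, let $E_i$ be the event that $S_i$ is created within $N$ rounds. Let $E_{M_k+1}$ be the event that the trap is passed within $N$ rounds. By Lemma 4, $E_{i+1}\subseteq E_i$, and $E_{i+1}$ implies that $S_i$ is passed within $N$ rounds of its creation.

Apply the bound for seeds at the moment when $S_i$ is created. Its proof used (O$_j$) only for the $N$ levels starting at the level of the seed, so it is available at level $k+1$. We obtain $\Pr(E_{i+1})\le(1-\varepsilon_{k+1})\Pr(E_i)$, and therefore
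$$\Pr(E_{M_k+1})\le e^{-M_k\varepsilon_{k+1}}=e^{-B/(256Q)}=\eta_0 .\qquad∎$$

*Proof of Proposition 1.* The obstacle (3) satisfies (O$_k$) for all $k\ge k_0$. Letting $N\to\infty$ in Lemma 5 shows that, once a trap exists, PCD runs forever with probability at least $1-\eta_0$. It remains to produce a trap.

Write $\ell,\theta,t$ for $\ell_{k_0},\theta_{k_0},t_{k_0}$. Let $G$ be the set of points of $I_0$ that are $k_0$-good for $\frac12$. By Lemma 3, $|G|\ge\ell/(8Q)$.

In both queries the start and the goal will have a common height in $(\frac12,\frac12+\theta]$. The first check then reports a collision $c$ at that height, with $\frac12-t\le c_x\le\frac12$. Two vertical cuts follow, at $c_x/2$ and at $(c_x+x_{\rm goal})/2$.

(i) Take $q_{\rm start}=(0,\frac12+\theta)$ and $q_{\rm goal}=(1,\frac12+\theta)$. Since $f=\frac34$ outside $[\frac14,\frac34]$, the path along the left, bottom and right sides of $\mathcal C$ has the required length and clearance.

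After the first check, the middle cell is possibly occupied and its $x$-range contains $I_0$. No channel exists. With probability at least $\ell\theta/(32Q)$, the sample $q$ drawn in this cell satisfies $q_x\in G$ and (5). It is then free, and
$$|q_x-c_x|\le2\ell<\theta/2\le c_y-q_y,$$
so the cut is horizontal.

The lower part has $y^*\le\frac12+\theta$. Its left side $a=c_x/2$ is $k_0$-clear and satisfies $\xi(a)=\frac12$, so $q_x$ is $k_0$-good for $a$. This part is a trap. Hence PCD runs forever with probability at least
$$c_0:=\ell\theta/(64Q).$$

(ii) By (1), $|G|>2\ell_{k_0+1}$. So we can choose $x\in G$ with $x\ge\frac12+2\ell_{k_0+1}$. Take $q_{\rm start}=(0,\frac12+\frac\theta2)$ and $q_{\rm goal}=(x,\frac12+\frac\theta2)$. By (O), (O$_{k_0}$) and (G2), the path that goes down, along the bottom, and up is free.

After the first check, the goal cell is $[\tilde a,1]\times[0,1]$ with $\tilde a=(c_x+x)/2$. We have $\ell_{k_0+1}\le x-\tilde a\le\ell$, which gives (G1) for $\tilde a$, and also (6).

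If $\alpha<1$, then $\tilde a$ is within $t/2$ of $a_1=(\frac12+x)/2$, and (G3) gives $\operatorname{dist}(a_1,K)>2t$. So $\tilde a$ is $k_0$-clear and $\xi(\tilde a)=\xi(a_1)$. The sequence (4) started at $\tilde a$ continues as $a_2,a_3,\dots$, so (G3) holds for $\tilde a$ too.

Thus the goal cell is a trap, and PCD runs forever with probability at least $1-\eta_0\ge1-\eta$. ∎

*Proof of Proposition 2.* Use the parameters for $\alpha=\frac12$ or $\alpha=1$, according to the check, and the query of part (i). Given $N$, choose $m$ with $\ell_m\le t_{k_0+N}$ and put
$$\mathcal C_{\rm obst}=K_m\times[\tfrac12,1].$$
This is a finite union of rectangles, and it satisfies (O) and (O$_k$) for $k_0\le k\le k_0+N$. The same feasible path has clearance at least $1/8$.

As in part (i), the first iteration produces a trap with probability at least $2c_0$. By Lemma 5, this trap is not passed within $N$ rounds with probability at least $\frac12$. ∎

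## IV. Probabilistic Completeness

We now show that the exponent $1$ in Proposition 1 cannot be increased. The implementation is arbitrary in this section.

### A. Notation

Since $\mathcal C_{\rm free}$ is open, a solvable query has a feasible path $\gamma$ made of finitely many axis-parallel segments. Let it have clearance at least $\delta\in(0,1]$, and put $p=\delta^2/4$. We use the following fact, whose proof needs no regularity of the obstacle [2, Lemma 7]: *if no channel exists, some possibly occupied cell meets $\gamma$.*

A *draw* is a sample taken in ⟨b⟩. An occupied cell $\kappa$ receives draws until one is free. We call that draw *the free sample of $\kappa$*. The *children* of $\kappa$ are all the occupied cells cut off from this sample, immediately or in later checks. The occupied cells cut off from the start or the goal are *roots*. By Lemma 1 there are finitely many roots, and each cell has finitely many children.

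We write $w$ and $h$ for the width and height of a cell.

### B. Outline

It suffices to show that occupied cells meeting $\gamma$ receive finitely many draws in total. After finitely many exceptions, each generation of these cells loses height. We show that the free samples eventually avoid the few abscissae above which the boundary is concentrated. Elsewhere the mean number of children is bounded, and the loss of height makes the families die out.

### C. Proof

**Proposition 3.** On an obstacle of class $\alpha>1$ in $[0,1]^2$, every implementation of PCD is probabilistically complete.

#### *Only finitely many draws are exceptional*

**Lemma 6.** For $z\in\gamma$, let $T(z)$ be the total number of draws in cells that contain $z$. Then $\sup_{z\in\gamma}\mathbb E\,T(z)^2<\infty$.

*Proof.* The occupied cells that ever contain $z$ belong to at most four nested chains, one for each quadrant at $z$. As in [2, Lemma 8], a draw in such a cell falls within $\delta/2$ of $z$ with conditional probability at least $p$.

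Such a draw is free and has distance at least $\delta/2$ from every colliding sample. The first cut therefore reduces $w+h$ by at least $\delta/4$ in both parts. This can happen at most $8/\delta$ times in one chain. So the number of draws in a chain is stochastically dominated by a sum of $\lfloor8/\delta\rfloor+1$ independent geometric variables with parameter $p$. ∎

Fix a horizontal segment $\sigma$ of $\gamma$, at height $y_\sigma$. Vertical segments are treated by exchanging the coordinates.

An occupied cell is *inner* if it meets $\sigma$ but contains neither of its endpoints. Its $x$-range then lies within that of $\sigma$. Since it contains a collision, its height is at least $\delta$.

A draw in an inner cell is *exceptional* if its ordinate is within $w$ of the ordinate of a sample already stored there.

**Lemma 7.** Almost surely there are finitely many exceptional draws.

*Proof.* In a cell with $m$ stored samples, a draw is exceptional with probability at most $2mw/\delta$.

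A cell cut off after a check stores one sample, and a cell cut off in ⟨b⟩ inherits its samples from its parent. So $m$ is at most one plus the number of earlier draws in the cell and its ancestors. Hence $m\le T(z)$ for every point $z\in\sigma$ in the cell.

Writing $w$ as an integral over $\sigma$, we see that the expected number of exceptional draws is at most
$$\frac2\delta\,\mathbb E\sum_{\text{draws in inner cells}}mw\ \le\ \frac2\delta\int_\sigma\mathbb E\,T(z)^2\,dz<\infty.\qquad∎$$

#### *Without exceptional draws, every generation loses height*

**Definition 9 (Family).** The *family* of an inner cell $\kappa_0$ contains $\kappa_0$. Whenever the free sample of a member is not exceptional, the family also contains all children of that member that meet $\sigma$.

Fix $\kappa_0$, of width $w_0$, and condition on the history up to its creation. For a point $q$ in a member $\kappa$, let $b(q)$ be its distance to the nearer horizontal side of $\kappa$.

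**Lemma 8.** Let $\kappa$ be a member with free sample $q$.

(a) Given the history up to the creation of $\kappa$, the law of $q$ is at most $1/p$ times the uniform law on $\kappa$. (If PCD stops first, there is no $q$ and there are no children.)

(b) Every child of $\kappa$ in the family has height at most $h-b(q)/2$.

*Proof.* Each draw is uniform, and is free with probability at least $p$. The $i$-th draw in $\kappa$ is therefore made with probability at most $(1-p)^{i-1}$. Summing over $i$ gives (a).

If $q$ is not exceptional, the first cut is horizontal and passes halfway between $q$ and another point of $\kappa$. It has distance at least $b(q)/2$ from both horizontal sides, which gives (b). ∎

For $\Lambda>0$, integration over the $y$-range of $\kappa$ gives
$$\int e^{-\Lambda b(q)/2}\,dq_y\le4/\Lambda. \tag{9}$$

We also use a standard first-moment principle. Assign a nonnegative weight to the members. Suppose that, given the history up to the creation of any member, the expected total weight of its children is at most half its own weight. Then summing over generations bounds the expected total weight by twice the weight of $\kappa_0$.

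#### *The free samples of a family avoid short intervals*

**Lemma 9.** For each $\beta\in(0,1)$ there is a constant $C$, depending only on $\beta$, $\delta$ and $w_0$, such that for every closed interval $J$,
$$\Pr(\text{some member has a free sample }q\text{ with }q_x\in J)\le C|J|^\beta .$$

*Proof.* Fix $x$. Give weight $w^{-\beta}e^{\Lambda h}$ to the members that contain $z=(x,y_\sigma)$, and weight $0$ to the others.

At most four children of a member contain $z$. By Lemma 1(b), each of them has width at least $|x-q_x|/2$. The mean of $(|x-q_x|/2)^{-\beta}$ over the $x$-range of a member containing $z$ is at most $4w^{-\beta}/(1-\beta)$. By Lemma 8 and (9), the expected weight of its children is at most
$$\frac4p\cdot\frac{4}{1-\beta}\cdot\frac4{\Lambda\delta}\cdot w^{-\beta}e^{\Lambda h}.$$
Choose $\Lambda$ so that the constant factor is at most $\frac12$. Then, uniformly in $x$,
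$$\mathbb E\sum_{\text{members containing }(x,y_\sigma)}w^{-\beta}\le C_1:=2w_0^{-\beta}e^\Lambda. \tag{10}$$

We may assume $|J|<w_0$, since otherwise $C\ge w_0^{-\beta}$ suffices. Suppose that the free sample of a member $\kappa$ has its abscissa in $J$. On the line of descent from $\kappa_0$ to $\kappa$, let $\kappa'$ be the last cell wider than $J$. Its $x$-range meets $J$, and so contains an endpoint of $J$.

The abscissa of the free sample of $\kappa'$ is within $2|J|$ of $J$. This is clear if $\kappa'=\kappa$. Otherwise it follows from Lemma 1(b), applied to the next cell on the line, which has width at most $|J|$ and whose $x$-range meets $J$.

By Lemma 8(a), a member of width $w$ has such a free sample with conditional probability at most
$$p^{-1}\min\{1,5|J|/w\}\le5p^{-1}(|J|/w)^\beta .$$
Summing by means of (10) at both endpoints of $J$ gives the bound $10C_1p^{-1}|J|^\beta$. ∎

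#### *The boundary is concentrated above few abscissae*

For integers $s\ge0$ and $x\in[0,1]$, put
$$\lambda_s(x)=\big|\{y:(x,y)\in\mathcal C_{\rm free},\ d((x,y))\le2^{-s}\}\big| .$$

**Lemma 10.** For an obstacle of class $\alpha$, there are a finite Borel measure $\nu$ on $\mathbb R$ and a constant $D$ such that, for all $s$ and $x$,
$$\lambda_s(x)\le\nu([x-\rho_s,x+\rho_s]),\qquad\text{where }\rho_s=D(s+1)^{-\alpha}.$$

*Proof.* A point counted by $\lambda_s(x)$ is within $2^{-s}$ of one of the graphs in Definition 1. We treat each graph separately and add the resulting measures. Extend $g$ to $\mathbb R$ by constants outside $U$.

Suppose that $(x,y)=ue+\tau v\in\mathcal C$ is within $2^{-s}$ of the graph. Then $|u|\le2$, and for $s\ge1$,
$$|\tau-g(u)|\le2^{1-s}+A\,\omega_\alpha(2^{1-s}).$$
For a suitable $D$ we thus have $|\tau-g(u)|\le\rho_s$ for all $s\ge0$.

If $e_y=0$, then $u$ is determined by $x$, and $y$ is confined to an interval of length $2\rho_s$. In this case take Lebesgue measure on $[-1,2]$.

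If $e_y\ne0$, then $y\mapsto u$ is affine with slope $e_y$. The number $X(u)=ue_x+g(u)v_x$ is within $\rho_s$ of $x$. In this case take the image under $X$ of Lebesgue measure on $[-2,2]$, divided by $|e_y|$. ∎

#### *Every family is finite*

**Lemma 11.** If $\alpha>1$, the family of $\kappa_0$ is almost surely finite.

*Proof.* Choose $1/\alpha<\beta'<\beta<1$. Call a closed dyadic interval $J\subseteq[0,1]$ *heavy* if $\nu(3J)>|J|^{\beta'}$, where $3J$ is the concentric interval of three times the length. At most $4\nu(\mathbb R)2^{i\beta'}$ heavy intervals have length $2^{-i}$. Hence
$$\sum_{J\text{ heavy}}|J|^\beta<\infty .$$

Let $L_i$ be the set of points of $[0,1]$ that lie in no heavy interval of length at most $2^{-i}$. By Lemma 9 and the Borel–Cantelli lemma, almost surely there is an $i$ such that all free samples of the family have their abscissae in $L_i$.

It is therefore enough to fix $i$ and prove finiteness of the *pruned* family, in which a member keeps its children only if its free sample satisfies $q_x\in L_i$.

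Let $x\in L_i$ and $0<\rho\le2^{-i}$. Take a dyadic interval $J\ni x$ with $\rho\le|J|<2\rho$. It is not heavy, and $3J$ contains $[x-\rho,x+\rho]$. So $\nu([x-\rho,x+\rho])\le(2\rho)^{\beta'}$. By Lemma 10 there is a constant $D_i$ with
$$\lambda_s(x)\le D_i(s+1)^{-\alpha\beta'}\qquad(x\in L_i,\ s\ge0). \tag{11}$$

Children in the family that come from horizontal cuts have heights at least $\delta$ and non-overlapping $y$-ranges. Together with Lemma 1(a), this shows that a member has at most $1/\delta+2n(q)$ children in the family.

Give each member of the pruned family the weight $e^{\Lambda h}$. For fixed $q_x\in L_i$, the integral of $e^{-\Lambda b(q)/2}$ over the free points with $d(q)\le2^{-s}$ is bounded both by (9) and by (11). By Lemma 8, the expected weight of the children, divided by that of their parent, is therefore at most
$$\frac1{p\delta}\left(\frac4{\delta\Lambda}+2\sum_{s\ge0}\min\Big\{D_i(s+1)^{-\alpha\beta'},\ \frac4\Lambda\Big\}\right).$$
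Since $\alpha\beta'>1$, dominated convergence shows that this tends to $0$ as $\Lambda\to\infty$. Choose $\Lambda$ to make it at most $\frac12$. All weights are at least $1$, so the pruned family has expected size at most $2e^\Lambda$. ∎

*Proof of Proposition 3.* Only countably many cells are created, so by Lemma 11 all families are almost surely finite. Every inner cell belongs to the family of an inner cell of one of three kinds:

- a root;
- a child of a cell that contains an endpoint of $\sigma$;
- a child of an inner cell whose free sample was exceptional.

By Lemmas 1, 6 and 7 there are almost surely finitely many of these, and hence finitely many inner cells. Each receives finitely many draws, because every draw in it is free with probability at least $p$. By Lemma 6, the cells containing an endpoint of $\sigma$ also receive finitely many draws in total.

Applying this to every segment of $\gamma$, we find that cells meeting $\gamma$ almost surely receive finitely many draws. Every unsuccessful iteration makes such a draw, and by Lemma 1 every iteration ends. So PCD almost surely returns a path, and $P_{\rm Succ}(N)\to1$. ∎

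## V. Conclusion and Future Work

In the plane, with an exact check that reports one collision, all implementations of PCD are probabilistically complete on all obstacles of class $\alpha$ if and only if $\alpha>1$. The semi-algebraic assumption of [2] can thus be weakened a great deal, but it cannot be removed from a theorem that leaves the subroutines unspecified. Nor can such a theorem give a rate that depends only on path length and clearance, even for rectangles.

Three questions remain. Is PCD complete for every closed obstacle when it uses the straight local paths of [1]? Does the first-collision check fail at the endpoint $\alpha=1$? What is the threshold in higher dimensions? Our example does not cover checks at a fixed resolution, which can miss its thin teeth.
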